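# A Conservation Law and a Sharp Acceleration Threshold for Adaptive Terminal Caputo Fractional Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Darbon and Karniadakis observed that adaptive terminal Caputo fractional gradient descent (AT-CFGD) with exact line search is much faster than gradient descent on ill-conditioned quadratics. Their theorem covers only constant stepsizes, and it assumes the decay of a matrix sequence. We analyze the line search method itself and prove that it converges linearly for every positive definite Hessian, every parameter choice and every initialization. For standardized problems with delay one, the method obeys an exact conservation law, which gives a sharp threshold at one quarter of the largest eigenvalue. Consider starts whose first step is not concentrated on small eigenvalues. Above the threshold, halving the error takes $O(\sqrt\kappa)$ iterations, where $\kappa$ is the condition number. Below it, $\Omega(\kappa)$ iterations can be needed. For a large parameter and a cold start, we prove the optimal complexity $O(\sqrt\kappa\log(1/\varepsilon))$ without restarts. For every delay $L$, the large-parameter limit performs one conjugate gradient step in each $L+1$ iterations.

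## 1. Introduction

On a quadratic with condition number $\kappa$, gradient descent (GD) needs on the order of $\kappa\log(1/\varepsilon)$ iterations in the worst case, even with exact line search [2]. The conjugate gradient (CG) method [5] and the tuned heavy ball method [8] replace $\kappa$ by $\sqrt\kappa$.

Fractional derivatives offer another way to modify GD. Shin, Darbon and Karniadakis [13] replaced each partial derivative by a scaled Caputo derivative. Their adaptive terminal version uses the iterate from $L$ steps earlier as the integral terminal. With exact line search, it outperformed GD by a wide margin in their experiments. Their result for this version [13, Theorem 3.3] bounds the error at a constant stepsize by the norms of recursively defined matrices $\mathcal A_{k,j}$. It gives convergence if $\|\mathcal A_{k,0}\|\to0$. They leave open both this condition and the cause of the speedup.

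Several later works study related methods. The article [14] adds a fractional Adam and gives error bounds on quadratics. Aggarwal [1] places the terminal along the gradient and treats general smooth functions. His general rates at best match those of GD, and he gives preliminary results on speedups for quadratics. Linear convergence is also known for other Caputo schemes [6, 11, 12], and learned parameters are studied in [15]. We know of no earlier proof that AT-CFGD with exact line search accelerates.

Write $\Lambda$ for the largest eigenvalue of the Hessian. On standardized problems the fractional parameters enter through a single number $\theta$. Our findings are the following.

- For every quadratic, AT-CFGD converges linearly under exact line search, and also for an explicit range of constant stepsizes (Theorem 3.1). In that range the condition of [13] holds.
- For standardized problems with $L=1$, the momentum coefficients chosen by the line search obey a conservation law (Lemma 3.2). We use it to study three regimes.
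  1. If $\theta>\Lambda/4$, the iteration count for a fixed accuracy scales as $\sqrt\kappa$, with an explicit dependence on the start (Theorem 3.3).
  2. If $\theta<\Lambda/4$, this fails on every sufficiently ill-conditioned problem (Theorem 3.4).
  3. If $|\theta|\ge10n\Lambda$, then $n$ iterations from a cold start reduce the error by the factor $\exp(-\lfloor n/(12\sqrt\kappa)\rfloor)$ (Theorem 3.5).
- For standardized problems and every $L$, the cold-started method tends to CG, slowed by the factor $L+1$, as $|\theta|\to\infty$ (Theorem 3.6).

These theorems use no added momentum, stepsize schedule or restart. None of the parameter conditions involves the smallest eigenvalue.

Section 2 describes the method, Section 3 states the results, and Section 4 gives two examples. The proofs are in the appendices.

## 2. Problem Setup and Method

We minimize
$$f(x)=\tfrac12x^\top Ax+b^\top x,\qquad x\in\mathbb R^N,$$
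where $A=(a_{ij})$ is symmetric positive definite. Its extreme eigenvalues are $\mu\le\Lambda$, and $\kappa=\Lambda/\mu$. The minimizer is $x^*$, and $\|v\|_A^2=v^\top Av$. All statements concern exact arithmetic.

### 2.1. Caputo Fractional Gradient

Fix an order $\alpha\in(0,1)$, a smoothing parameter $\beta\in\mathbb R$ and a terminal $c\in\mathbb R^N$. Let $f_j$ be $f$ as a function of its $j$-th variable, with the others fixed at $x$. The direction of [13] combines the Caputo derivatives of $f_j$ of orders $\alpha$ and $1+\alpha$. After a change of variable, its $j$-th component is
$$(1-\alpha)\int_0^1\big[f_j'+\beta(x_j-c_j)f_j''\big]\big(c_j+t(x_j-c_j)\big)\,(1-t)^{-\alpha}\,dt .$$
Since $f_j''=a_{jj}$, this equals $\partial_jf(x)+\gamma a_{jj}(x_j-c_j)$, where $\gamma=\beta-\frac{1-\alpha}{2-\alpha}$.

### 2.2. Adaptive Terminal Caputo Fractional Gradient Descent

Given a delay $L\ge1$ and points $x^{(-L)},\dots,x^{(0)}$, AT-CFGD is the iteration
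$$x^{(k+1)}=x^{(k)}-\eta_kd_k,\qquad d_k=g_k+\gamma\operatorname{diag}(A)\,(x^{(k)}-x^{(k-L)}),\tag{2.1}$$
where $g_k=\nabla f(x^{(k)})$. We call the start *cold* if $x^{(-L)}=\dots=x^{(0)}$. Unless stated otherwise, the stepsize is the exact line search
$$\eta_k=\langle g_k,d_k\rangle/\|d_k\|_A^2,\tag{2.2}$$
with $\eta_k=0$ if $d_k=0$. We write
$$e_k=x^{(k)}-x^*,\quad s_k=x^{(k)}-x^{(k-1)},\quad F_k=\|e_k\|_A^2,\quad G_k=\|g_k\|^2,\quad D_k=\|s_k\|_A^2 .$$
Thus $F_k=2(f(x^{(k)})-f(x^*))$, $\mu\|e_k\|^2\le F_k$ and $\mu F_k\le G_k\le\Lambda F_k$. Under (2.2), for all $k\ge0$,
$$\langle g_{k+1},d_k\rangle=\langle g_{k+1},s_{k+1}\rangle=0,\qquad F_k-F_{k+1}=D_{k+1}.\tag{2.3}$$

The acceleration results use the following normalization.

**Assumption 2.1.** There is $\theta\in\mathbb R$ with $\gamma\operatorname{diag}(A)=-\theta I$, so that
$$d_k=g_k-\theta\,(x^{(k)}-x^{(k-L)}).\tag{2.4}$$

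**Remark 2.2.** The assumption holds for every $\gamma$ when $A$ has a constant diagonal. This is the case for least squares with standardized features, and for any quadratic after rescaling the coordinates. One can also obtain (2.4) for an arbitrary $A$, without rescaling, by using coordinatewise parameters as in [12, 15]: take $\beta_j=\frac{1-\alpha}{2-\alpha}-\theta/a_{jj}$. Our proofs use the assumption only through (2.4).

## 3. Convergence Analysis: Quadratic Functions

### 3.1. Unconditional Convergence

The first result does not need Assumption 2.1.

**Theorem 3.1.** *Let $A$, $\gamma$, $L$ and the initial points be arbitrary, and put $\bar\gamma=|\gamma|\max_ja_{jj}$.*

*(i) If $\eta_k=\eta$ with $0<\eta\le1/(\Lambda+2L\bar\gamma)$, then*
$$F_k\le\max\Big\{1-\eta\mu,\ 1-\frac1{2L}\Big\}^k\Big(F_0+2\eta\bar\gamma^2L\sum_{i=0}^{L-1}(L-i)\|s_{-i}\|^2\Big).$$

*(ii) Under exact line search, for all $k\ge L$,*
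$$F_{k+1}\le\max\Big\{1-\frac3{4\kappa},\ \frac{4L\bar\gamma^2}{4L\bar\gamma^2+\mu^2}\Big\}\,F_{k-L}.$$

*Proof.* See Appendix B. ∎

The matrices of [13] satisfy $e_k=\sum_{j=0}^L\mathcal A_{k,j}e_{-j}$. Since the initial points are arbitrary, part (i) shows that these matrices decay geometrically.

From now on we use Assumption 2.1 and exact line search.

### 3.2. A Conservation Law

For $L=1$ the iteration reads $x^{(k+1)}=x^{(k)}-\eta_kg_k+\theta\eta_ks_k$. This is a heavy ball step whose momentum coefficient $\theta\eta_k$ depends nonlinearly on the iterates. Define
$$Q_k=G_k-\langle g_k,As_k\rangle+\theta D_k=\langle g_k,g_{k-1}\rangle+\theta D_k.\tag{3.1}$$
Call an index $k\ge0$ *regular* if $g_k\ne0$ and $\langle g_k,s_k\rangle=0$. Until $x^*$ is reached, every $k\ge1$ is regular by (2.3), and so is $k=0$ for a cold start.

**Lemma 3.2.** *Let $L=1$ and let $k$ be regular. Then $\eta_k>0$, $D_{k+1}=\eta_kG_k$, and*
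$$Q_{k+1}=\theta\big(D_{k+1}+\langle s_{k+1},As_k\rangle\big)=\theta\eta_k\,Q_k.\tag{3.2}$$

*Proof.* See Appendix A. ∎

For $\theta\ne0$, the quotient of $Q_k$ by the product of the preceding momentum coefficients is therefore constant. Quadratic forms that scale in this way are known for the heavy ball method with constant coefficients; see, for example, [7]. They depend on the stepsize. In the form used here, the stepsize would enter only through a multiple of $\langle g_k,s_k\rangle$, which the line search sets to zero.

As a form in $(g_k,s_k)$, (3.1) is positive definite exactly when $\theta>\Lambda/4$. We show next that this is also the threshold for acceleration.

### 3.3. The Acceleration Threshold

When $s_1\neq0$, let $R=\|s_1\|_A^2/\|s_1\|^2\in[\mu,\Lambda]$ be the Rayleigh quotient of the first step.

**Theorem 3.3.** *Let $L=1$ and $\theta>\Lambda/4$, and put*
$$\nu=\frac{4\theta-\Lambda}{4\theta+\Lambda},\qquad K=\frac{4\theta^2}{(4\theta-\Lambda)\mu}.$$
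*Let $\chi=1$ if the start is cold or $s_1=0$, and let $\chi=5\theta/R$ otherwise. Then for all $n\ge1$,*
$$F_n\le\Big(\frac{4900\,\chi K}{n^2}\Big)^{\nu}F_0 .$$

*Proof.* See Appendix C. ∎

For fixed $\theta/\Lambda$, the number $K$ is a constant multiple of $\kappa$. For instance, $K=\kappa$ when $\theta=\Lambda/2$. A relative error $\varepsilon$ is reached once $n\ge70\sqrt{\chi K}\,\varepsilon^{-1/(2\nu)}$.

If the terminal is reset to the current iterate every $\lceil70\exp(\frac1{2\nu})\sqrt K\rceil$ steps, each cycle multiplies $F$ by at most $\exp(-1)$. With such resets, every fixed ratio $\theta/\Lambda>1/4$ gives complexity $O(\sqrt\kappa\log(1/\varepsilon))$.

Below the threshold, the zigzag of steepest descent [2] persists.

**Theorem 3.4.** *Let $L=1$, $\theta<\Lambda/4$ and $\zeta=1-4\theta/\Lambda$. If $\kappa\ge8/\min\{\zeta,1\}^2$, there are initial points with $F_0>0$ such that*
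$$R\ge\frac{\zeta}{2+\zeta}\,\Lambda\qquad\text{and}\qquad F_n\ge\Big(1-\frac4{\zeta\kappa}\Big)^{2n}F_0\quad\text{for all }n\ge0 .$$

*Proof.* See Appendix D. ∎

Fix $\theta/\Lambda\neq1/4$, and consider all starts for which $R/\Lambda$ is at least a small fixed constant. By the two theorems, the worst-case number of iterations needed to halve $F$ is $O(\sqrt\kappa)$ if $\theta>\Lambda/4$ and $\Omega(\kappa)$ if $\theta<\Lambda/4$. Some restriction on the start is necessary, as Section 4.1 shows.

### 3.4. Large Parameters and the Conjugate Gradient Limit

When $|\theta|$ is large, the optimal complexity is attained without resets, for either sign of $\theta$.

**Theorem 3.5.** *Let $L=1$ and let the start be cold. If $n\ge1$ and $|\theta|\ge10n\Lambda$, then*
$$F_n\le\exp\Big(-\Big\lfloor\frac n{12\sqrt\kappa}\Big\rfloor\Big)F_0 .$$

*Proof.* See Appendix E. ∎

If $\operatorname{diag}(A)=aI$, then $\Lambda\le Na$ and $\theta=-\gamma a$. The choice $|\gamma|\ge10nN$ is then admissible, and it uses only the dimension and the iteration budget.

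We finally identify the limit $|\theta|\to\infty$ for every delay. Let $y_j$ be the CG iterates from $y_0=x^{(0)}$, with $y_j=x^*$ after termination. Put $q(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We use three classical facts [4, Section 3.1], [5]:

- $y_j$ minimizes $f$ over $y_0+\operatorname{span}\{g_0,\dots,A^{j-1}g_0\}$.
- $y_j=x^*$ once $j$ is at least the number of distinct eigenvalues of $A$.
- $\|y_j-x^*\|_A^2\le4q(\kappa)^{2j}F_0$. For each $j\ge1$ and $\kappa$, some problem has $\|y_j-x^*\|_A^2\ge q(\kappa)^{2j}F_0$ with $F_0>0$.

**Theorem 3.6.** *Let $L\ge1$ and let the start be cold.*

*(i) For every $j$, $x^{((L+1)j)}\to y_j$ as $|\theta|\to\infty$. In particular, if $A$ has $m$ distinct eigenvalues, then $x^{((L+1)m)}\to x^*$, whatever the condition number.*

*(ii) For every $j$ and $\kappa_0>1$ there is $T=T(L,j,\kappa_0)$ such that, in every dimension, $\kappa\le\kappa_0$ and $|\theta|\ge T\Lambda$ imply*
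$$F_{(L+1)j}\le5\,q(\kappa_0)^{2j}F_0 .$$

*Proof.* See Appendix F. ∎

From a cold start, $x^{(k)}$ lies in the affine space over which $y_k$ is optimal. Hence the order $\sqrt\kappa\log(1/\varepsilon)$ in Theorems 3.5 and 3.6 cannot be improved uniformly in the dimension.

**Remark 3.7.** Several questions remain open. For fixed $\theta/\Lambda>1/4$ and no resets, Theorem 3.3 is polynomial in $1/\varepsilon$, and we do not know whether an accelerated linear rate holds for all time. The slow orbits of Theorem 3.4 do not have cold starts, and the value $\theta=\Lambda/4$ is not decided. Without (2.4), we prove convergence but not acceleration.

## 4. Examples

### 4.1. A Slow Spiral

This example shows that the factor $\chi$ in Theorem 3.3 cannot be removed. It is analogous to Powell's examples for conjugate gradient methods with a poor search direction [9, 10].

Let $L=1$ and $\theta>\Lambda/4$, and suppose that $\mu$ is a multiple eigenvalue. Identify a plane in its eigenspace with $\mathbb C$. Choose $\varphi\in(0,\pi/2)$ with $\tan^2\varphi=\mu/\theta$, and set $z=\cos\varphi\exp(i\varphi)$ and $e_k=z^k$ for $k\ge-1$. Then
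$$s_k=i\tan\varphi\;e_k,\qquad d_k=(\mu-i\theta\tan\varphi)\,e_k=-(\theta+\mu)\,s_{k+1}.$$
So $s_{k+1}$ is parallel to $d_k$ and orthogonal to $g_{k+1}=\mu e_{k+1}$. The sequence is therefore an orbit of AT-CFGD with exact line search.

Here $R=\mu$ and $F_k=(1+\mu/\theta)^{-k}F_0$. Halving $F$ takes at least $(\theta/\mu)\ln2$ iterations. For fixed $\theta/\Lambda$, this matches the order $\sqrt{\chi K}$ in Theorem 3.3.

### 4.2. Standardized Regression

The real-data experiment in [13, Section 4.2] uses $N=128$ features normalized to unit variance, $L=1$, exact line search and $\gamma\in[-100,-20]$. With this normalization, $\operatorname{diag}(A)=aI$ and $\Lambda<\operatorname{tr}A=128a$. Every $\gamma\le-32$ therefore gives $\theta>\Lambda/4$. Theorem 3.3 thus applies to most of the tested range, whatever the data.

## Appendix A. Basic Calculations

**Proof of Lemma 3.2.** Regularity gives $\langle g_k,d_k\rangle=G_k>0$. Hence $\eta_k=G_k/\|d_k\|_A^2>0$ and $D_{k+1}=\eta_k^2\|d_k\|_A^2=\eta_kG_k$.

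We have $g_k=d_k+\theta s_k$ and $g_{k+1}=g_k+As_{k+1}$. By (2.3) and regularity,
$$\langle g_{k+1},g_k\rangle=\theta\langle g_{k+1},s_k\rangle=\theta\langle s_{k+1},As_k\rangle .$$
This gives the first equality in (3.2). The second follows from $D_{k+1}=\eta_kG_k$ and
$$\langle s_{k+1},As_k\rangle=\eta_k\big(\theta D_k-\langle g_k,As_k\rangle\big).\qquad∎$$

Let $L=1$ and $\theta\neq0$. When $Q_k\ne0$, define
$$p_k=-\frac{\theta s_k}{Q_k},\qquad W_k=\|p_k\|^2,\qquad h_k=\langle p_k,e_k\rangle,\qquad u_k=\frac{G_k}{Q_k}.$$

**Lemma A.1.** *If $k$ is regular and $Q_k\ne0$, then $Q_{k+1}\ne0$ and*
$$u_k=\frac{\theta D_{k+1}}{Q_{k+1}},\qquad p_{k+1}=p_k+\frac{g_k}{Q_k},\qquad W_{k+1}=W_k+\frac{G_k}{Q_k^2},\tag{A.1}$$
$$h_{k+1}-h_k=\frac{F_k}{Q_k}-\frac{Q_{k+1}W_{k+1}}\theta.\tag{A.2}$$

*Proof.* Lemma 3.2 gives $Q_{k+1}\ne0$ and the first identity. It also gives $p_{k+1}=\theta\eta_kd_k/Q_{k+1}=d_k/Q_k$, which is the second. The third follows from $\langle g_k,p_k\rangle=0$. For (A.2), add the identities
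$$\langle p_{k+1},e_k\rangle=h_k+\frac{F_k}{Q_k},\qquad\langle p_{k+1},s_{k+1}\rangle=-\frac{Q_{k+1}W_{k+1}}{\theta}.\qquad∎$$

With $G_k$ in place of $Q_k$, the recursions for $p_k$ and $W_k$ are the familiar ones for CG and the Fletcher–Reeves method [3, 5]. The conservation law makes them available for AT-CFGD.

## Appendix B. Proof of Theorem 3.1

Put $m_k=d_k-g_k$. By Cauchy–Schwarz,
$$\|m_k\|^2\le\bar\gamma^2L\sum_{i=0}^{L-1}\|s_{k-i}\|^2.\tag{B.1}$$

(i) We have $F_{k+1}=F_k+2\langle g_k,s_{k+1}\rangle+D_{k+1}$ and $m_k=-g_k-s_{k+1}/\eta$. Expanding $\|m_k\|^2$ gives
$$F_{k+1}\le F_k-\eta G_k-(\eta^{-1}-\Lambda)\|s_{k+1}\|^2+\eta\|m_k\|^2 .$$
Let $V_k=F_k+2\eta\bar\gamma^2L\sum_{i=0}^{L-1}(L-i)\|s_{k-i}\|^2$. The stepsize condition implies $2\eta\bar\gamma^2L^2\le2\bar\gamma L\le\eta^{-1}-\Lambda$. Using (B.1), we obtain
$$V_{k+1}\le(1-\eta\mu)F_k+\eta\bar\gamma^2L\sum_{i=0}^{L-1}\big(2(L-i)-1\big)\|s_{k-i}\|^2\le\max\Big\{1-\eta\mu,1-\frac1{2L}\Big\}V_k .$$
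Since $F_k\le V_k$, the claim follows.

(ii) We may assume $g_k\ne0$. If $\|m_k\|\le\|g_k\|/2$, the angle between $d_k$ and $g_k$ is at most $\pi/6$. Then
$$F_k-F_{k+1}=\frac{\langle g_k,d_k\rangle^2}{\|d_k\|_A^2}\ge\frac{3G_k}{4\Lambda}\ge\frac{3F_k}{4\kappa}.$$
Otherwise, (B.1) and (2.3) give
$$\mu F_k\le G_k\le4\|m_k\|^2\le\frac{4L\bar\gamma^2}{\mu}(F_{k-L}-F_k).$$
In both cases the claim follows from $F_{k+1}\le F_k\le F_{k-L}$. ∎

## Appendix C. Proof of Theorem 3.3

Assume $F_n>0$, so that the indices $1,\dots,n$ are regular. Put
$$\omega=1-\frac\Lambda{4\theta}\in(0,1),\qquad B=\frac1{\omega\sqrt\mu}.$$
Then $\nu=\omega/(2-\omega)\le\omega$, $K=\theta/(\omega\mu)\ge\kappa\ge1$ and $\chi\ge1$. We first bound $\sum_kF_k/Q_k$ and then compare it with $\sum_kQ_k/F_k$.

**Step 1: bounds on $Q_k$.** Completing the square in two ways gives
$$Q_k=\|g_k-\tfrac12As_k\|^2+\langle s_k,A(\theta I-\tfrac14A)s_k\rangle=\theta\Big\|s_k-\frac{g_k}{2\theta}\Big\|_A^2+\Big\langle g_k,\Big(I-\frac A{4\theta}\Big)g_k\Big\rangle .$$
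Hence $Q_k\ge\omega\max\{\theta D_k,G_k\}$. For $1\le k\le n$, it follows that $Q_k>0$ and
$$\mu F_{k-1}=\mu F_k+\mu D_k\le G_k+4\theta D_k\le5Q_k/\omega .$$
By (A.1),
$$W_{k+1}-W_k\le\frac1{\omega Q_k}\le\frac{5B^2}{F_{k-1}},\qquad1\le k\le n.\tag{C.1}$$
The first equality in (3.2) gives
$$Q_k\le\tfrac\theta2\,(3D_k+D_{k-1}),\qquad2\le k\le n.\tag{C.2}$$

Set $P_k=F_{k-1}W_k$ and $\delta_k=D_k/F_{k-1}$. We claim that $P_1\le\chi B^2$. If $s_1=0$, then $P_1=0$. For a cold start, $p_1=g_0/G_0$, so $P_1=F_0/G_0\le1/\mu\le B^2$. In the remaining case,
$$P_1=\frac{\theta^2D_1F_0}{RQ_1^2}\le\frac{\theta F_0}{\omega RQ_1}\le\frac{5\theta}RB^2 .$$

**Step 2: two estimates of one sum.** For $0\le m\le n$, let
$$M_m=\sum_{k=1}^m\frac{F_k}{Q_k},\qquad J_m=\sum_{k=1}^m\delta_kP_k,\qquad\Delta_m=\sum_{k=1}^m\delta_k .$$
Since $F_k=(1-\delta_k)F_{k-1}$, we have $\Delta_m\le\ln(F_0/F_m)$.

Let $m\ge1$. By (C.1),
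$$M_m\ge\omega\sum_{k=1}^mF_k(W_{k+1}-W_k)=\omega\,(P_{m+1}-P_1+J_m).\tag{C.3}$$
Next, sum (A.2) and use $h_{m+1}+Q_{m+1}W_{m+1}/\theta=\langle p_{m+1},e_m\rangle$. This gives
$$M_m=\langle p_{m+1},e_m\rangle-h_1+\sum_{k=2}^m\frac{Q_kW_k}\theta .$$
By $\mu\|e_k\|^2\le F_k$, the first two terms are at most $\omega B\sqrt{P_{m+1}}$ and $\omega B\sqrt{P_1}$. In the sum we use (C.2), the identity $D_kW_k=\delta_kP_k$, and the bound $D_{k-1}W_k\le\delta_{k-1}(P_{k-1}+5B^2)$ from (C.1). We obtain
$$M_m\le\omega B\sqrt{P_{m+1}}+\omega B\sqrt{P_1}+2J_m+\tfrac52B^2\Delta_m.\tag{C.4}$$

Define
$$Y_m=2\chi B^2+\frac1\nu\Big(J_m+\frac52B^2\Delta_m\Big),\qquad Z_m=2B+\sqrt{Y_m}.$$
Note that $(2-\omega)/\omega=1/\nu$, $1/\omega\le1/\nu$ and $P_1+B\sqrt{P_1}\le2\chi B^2$. Comparing (C.3) with (C.4) therefore gives $P_{m+1}\le B\sqrt{P_{m+1}}+Y_m$. Hence
$$\sqrt{P_{m+1}}\le B+\sqrt{Y_m},\tag{C.5}$$
which also holds for $m=0$. Inserting (C.5) into (C.4) yields
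$$M_m\le\omega\big(B^2+B\sqrt{Y_m}+2Y_m\big)\le2\omega Z_m^2.\tag{C.6}$$

**Step 3: a discrete Gronwall argument.** By (C.5),
$$Y_m-Y_{m-1}=\frac{\delta_m}\nu\Big(P_m+\frac52B^2\Big)\le\frac{\delta_m}\nu Z_{m-1}^2 .$$
The function
$$\Phi(y)=2\ln(2B+\sqrt y)+\frac{4B}{2B+\sqrt y}$$
has derivative $(2B+\sqrt y)^{-2}$, so it is concave. Thus $\Phi(Y_m)-\Phi(Y_{m-1})\le\delta_m/\nu$. The second term of $\Phi$ lies in $[0,2]$, so summation gives $Z_m^2\le\exp(2+\Delta_m/\nu)Z_0^2$.

We have $Z_0^2\le(2+\sqrt2)^2\chi B^2$ and $2\exp(2)(2+\sqrt2)^2<174$. With (C.6), this gives
$$\theta M_m\le174\,\chi K\,(F_0/F_m)^{1/\nu},\qquad1\le m\le n.\tag{C.7}$$

**Step 4: counting iterations.** For $j\ge0$, let
$$I_j=\{1\le k\le n:\ 4^jF_n\le F_k<4^{j+1}F_n\}.$$
These sets partition $\{1,\dots,n\}$, and each consists of consecutive integers. Let $I_j'$ be $I_j$ without its two smallest elements, and empty if $|I_j|\le2$.

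The sums of $D_k$ and of $D_{k-1}$ over $k\in I_j'$ telescope, and each is at most $3\cdot4^jF_n$. So (C.2) gives $\sum_{k\in I_j'}Q_k/F_k\le6\theta$. If $I_j$ is nonempty, Cauchy–Schwarz and (C.7) with $m=\max I_j$ give
$$|I_j'|^2\le\sum_{k\in I_j'}\frac{Q_k}{F_k}\ \sum_{k\in I_j'}\frac{F_k}{Q_k}\le1044\,\chi K\Big(\frac{F_0}{4^jF_n}\Big)^{1/\nu}.$$
For such $j$ we have $4^jF_n\le F_0$. Since $\chi K\ge1$, $\nu\le1$ and $2+\sqrt{1044}<35$, it follows that
$$|I_j|\le35\sqrt{\chi K}\,\Big(\frac{F_0}{4^jF_n}\Big)^{1/(2\nu)}\le35\cdot2^{-j}\sqrt{\chi K}\,\Big(\frac{F_0}{F_n}\Big)^{1/(2\nu)}.$$
Summing over $j$ gives $n\le70\sqrt{\chi K}\,(F_0/F_n)^{1/(2\nu)}$, which is the claim. ∎

## Appendix D. Proof of Theorem 3.4

Put $\xi=4/(\zeta\kappa)$, so that $\xi\le\min\{\zeta,1\}/2$. Consider
$$\psi(r)=\frac{r\Lambda}{1+r}-\frac{r\mu}{1-r}-2\theta .$$
This function tends to $-\infty$ as $r\uparrow1$, while
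$$\psi(1-\xi)\ge\frac{(1-\xi)\Lambda}2-\frac\mu\xi-2\theta=\frac{\Lambda(\zeta-2\xi)}4\ge0 .$$
So $\psi$ has a zero $r\in[1-\xi,1)$. For this $r$, define
$$\tau=\frac\Lambda{1+r}-\frac\theta r=\frac\mu{1-r}+\frac\theta r .$$
Averaging the two expressions shows that $\tau>0$.

Let $v_1,v_2$ be unit eigenvectors for $\mu$ and $\Lambda$. For $k\ge-1$, set
$$e_k=r^kv_1+w(-r)^kv_2,\qquad w^2=\frac{\mu(1-r)}{\Lambda(1+r)} .$$
The two formulas for $\tau$ give $Ae_k-\theta s_k=-\tau s_{k+1}$. Moreover,
$$\langle Ae_{k+1},s_{k+1}\rangle=r^{2k+1}\big(\Lambda w^2(1+r)-\mu(1-r)\big)=0 .$$
Hence this sequence is an orbit of AT-CFGD, and its exact line search stepsize is $1/\tau$. It satisfies $F_n=r^{2n}F_0$ and
$$R=\frac{2\mu}{(1-r)+(1+r)/\kappa}\ge\frac{2\mu}{\xi+2/\kappa}=\frac{\zeta\Lambda}{2+\zeta}.\qquad∎$$

## Appendix E. Proof of Theorem 3.5

We may assume $F_n>0$ and $n\ge12$, since the claim is otherwise trivial. The indices $0,\dots,n$ are then regular. We have $Q_0=G_0>0$, $u_0=1$ and $p_0=0$, so Lemma A.1 applies at all these indices. Put $\rho=\Lambda/|\theta|$. Then $n\rho\le0.1$ and $\rho\le0.01$.

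**Step 1: $u_k$ changes slowly over two steps.** Dividing (3.1) by $Q_k$ gives
$$1=u_k+u_{k-1}+\langle g_k,Ap_k\rangle/\theta,\qquad1\le k\le n .$$
From (A.1) and $g_{k+1}=g_k+As_{k+1}$,
$$\langle g_{k+1},Ap_{k+1}\rangle-\langle g_k,Ap_k\rangle=\frac{\|g_k\|_A^2}{Q_k}-\frac{\theta\|As_{k+1}\|^2}{Q_{k+1}}=u_k\Big(\frac{\|g_k\|_A^2}{G_k}-\frac{\|As_{k+1}\|^2}{D_{k+1}}\Big).$$
Both quotients in the last bracket lie in $[\mu,\Lambda]$. Therefore
$$|u_{k+1}-u_{k-1}|\le\rho\,|u_k|,\qquad1\le k\le n-1.\tag{E.1}$$

**Step 2: $u_k$ is near $1$ for even $k$ and near $0$ for odd $k$.** Suppose that $k<n$ is even and $|1-u_k|\le\rho$. By (3.1) and (A.1),
$$|\langle g_{k+1},g_k\rangle|=|Q_{k+1}-\theta D_{k+1}|=|\theta|D_{k+1}\frac{|1-u_k|}{u_k}\le\frac{\Lambda D_{k+1}}{0.99}.$$
Consequently,
$$G_k+G_{k+1}=\|As_{k+1}\|^2+2\langle g_{k+1},g_k\rangle\le3.1\,\Lambda D_{k+1}.$$
Since $\eta_k=D_{k+1}/G_k$ and $|u_{k+1}|=u_kG_{k+1}/(|\theta|D_{k+1})$, we obtain
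$$\eta_ku_k^2\ge\frac1{4\Lambda},\qquad|u_{k+1}|\le4\rho.\tag{E.2}$$
If $k+2\le n$, then (E.1) gives $|u_{k+2}-u_k|\le4\rho^2$. By induction from $u_0=1$, we get $|1-u_k|\le2k\rho^2\le\rho$ for all even $k\le n$. Thus (E.2) holds for all even $k<n$.

**Step 3: a bound on $F_kW_k$.** Let $\Pi_k=F_kW_k$ and $\Pi^*=\max_{0\le k\le n}\Pi_k$. By Lemma A.1,
$$\Pi_{k+1}-\Pi_k=F_k(W_{k+1}-W_k)-D_{k+1}W_{k+1}=u_k(h_{k+1}-h_k).\tag{E.3}$$
Since $\Pi_0=h_0=0$, for $m\le n$ we have
$$\Pi_m=h_m+\sum_{k<m}(u_k-1)(h_{k+1}-h_k).$$
For even $k$, (E.3) bounds the absolute value of the summand by $\rho\Pi^*/0.99$. For odd $k$, we have $|u_k-1|\le1.04$, and (A.2) gives
$$|h_{k+1}-h_k|\le\frac{|u_k|F_k}{G_k}+\frac{G_{k+1}W_{k+1}}{u_{k+1}|\theta|}\le\frac{4\rho}\mu+\frac{\rho\Pi^*}{0.99}.$$
There are at most $n/2$ odd indices, and $h_m\le\sqrt{\Pi_m/\mu}$. Using $n\rho\le0.1$, we find that $z=\mu\Pi^*$ satisfies
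$$z\le\sqrt z+0.11z+0.21 .$$
This forces $z<2$. Hence $F_kW_k\le2/\mu$ for all $k\le n$.

**Step 4: contraction.** For even $l<n$, (A.1) and (E.2) give
$$D_{l+1}(W_{l+1}-W_l)=\eta_lu_l^2\ge\frac1{4\Lambda}.$$
Let $m=\lceil5\sqrt\kappa\rceil$ and $k+2m\le n$. The interval $k\le l<k+2m$ contains $m$ even indices, and $W_l$ is nondecreasing. By Cauchy–Schwarz and Step 3,
$$\frac{m^2}{4\Lambda}\le(F_k-F_{k+2m})(W_{k+2m}-W_k)\le F_kW_{k+2m}\le\frac{2F_k}{\mu F_{k+2m}}.$$
So $F_{k+2m}\le\frac8{25}F_k\le\exp(-1)F_k$. The theorem follows because $2m\le12\sqrt\kappa$. ∎

## Appendix F. Proof of Theorem 3.6

Translate so that $x^*=0$, and write $r_j=Ay_j$. While $r_j\ne0$, CG is given by $\pi_0=r_0$ and
$$y_{j+1}=y_j-t_j\pi_j,\qquad t_j=\frac{\langle r_j,\pi_j\rangle}{\|\pi_j\|_A^2}=\frac{\|r_j\|^2}{\|\pi_j\|_A^2},\qquad\pi_{j+1}=r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}\pi_j .$$

(i) We prove a slightly stronger statement for use in (ii). Consider a sequence of cold-started runs of (2.4) in a fixed dimension, with $|\theta|\to\infty$. The matrices and starting points may vary, provided they converge to a positive definite $A$ and to $y_0$. All limits are taken along this sequence, and CG refers to the limiting problem.

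If $x^{(k)}\to0$ for some $k$, then all later iterates also tend to $0$, by (2.3). We may therefore assume $r_0\ne0$. We show by induction that, while $r_j\neq0$, the index $k=(L+1)j$ satisfies
$$x^{(k)}\to y_j,\qquad d_k\to\pi_j,\qquad\theta s_l\to0\quad(k-L+2\le l\le k).\tag{F.1}$$
For $j=0$ this follows from the cold start.

Assume (F.1). Continuity of (2.2) gives $x^{(k+1)}\to y_{j+1}$ and $s_{k+1}\to\sigma:=-t_j\pi_j\ne0$. If $r_{j+1}=0$ we are done, so suppose $r_{j+1}\ne0$. We use
$$d_l=g_l-\theta\sum_{i=l-L+1}^ls_i,\qquad\theta s_{l+1}=-\langle g_l,d_l\rangle\,\frac{d_l/\theta}{\|d_l/\theta\|_A^2}.\tag{F.2}$$

At $l=k+1$ we have $d_l/\theta\to-\sigma$. By (2.3) and (F.1), also $\langle g_l,d_l\rangle\to\|r_{j+1}\|^2$. Since $\|\sigma\|_A^2=t_j\|r_j\|^2$, it follows that
$$\theta s_{k+2}\to-\frac{\|r_{j+1}\|^2}{\|r_j\|^2}\pi_j.\tag{F.3}$$

Now take $l=k+2,\dots,k+L$ in turn. The sum in (F.2) contains $s_{k+1}$, and its other terms have already been shown to tend to $0$. So $d_l/\theta\to-\sigma$. Next,
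$$d_l=d_{l-1}+As_l-\theta s_l+\theta s_{l-L},$$
and $g_l$ is orthogonal to both $d_{l-1}$ and $s_l$. Hence
$$\langle g_l,d_l\rangle=\langle g_l,As_l+\theta s_{l-L}\rangle\to0,$$
because $s_l\to0$ and $k-L+2\le l-L\le k$. By (F.2), $\theta s_{l+1}\to0$.

Thus $\theta s_l\to0$ for $k+3\le l\le k+L+1$, and $x^{(k+L+1)}\to y_{j+1}$. Together with (F.3), this gives
$$d_{k+L+1}=g_{k+L+1}-\theta\sum_{i=k+2}^{k+L+1}s_i\to\pi_{j+1}.$$
This is (F.1) for $j+1$, and (i) follows.

(ii) Let $n=(L+1)j$, and suppose that no such $T$ exists. After scaling, there is a sequence of problems with
$$\Lambda=1,\qquad\mu\ge1/\kappa_0,\qquad F_0=1,\qquad|\theta|\to\infty,\qquad F_n>5q(\kappa_0)^{2j}.$$
For each problem, let $V=\operatorname{span}\{e_0,Ae_0,\dots,A^ne_0\}$. For $k<n$, the vectors $e_k$, $g_k$ and $d_k$ lie in $V$. Replacing $A$ by its compression to $V$ therefore changes neither the first $n$ steps of (2.4) nor $F_n$. The compression has its spectrum in $[1/\kappa_0,1]$ and has dimension at most $n+1$.

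Pass to a subsequence along which this dimension is fixed and, in orthonormal coordinates, the matrices and starting points converge. By the proof of (i),
$$F_n\to\|y_j\|_A^2\le4q(\kappa_0)^{2j},$$
where $A$ and $y_j$ belong to the limiting problem. This is a contradiction. ∎
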